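# SHARP CONSTANTS FOR THE NUMBER OF BAD ITERATES OF THE EXTRAGRADIENT ALGORITHM WITH SUMMABLE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the extragradient algorithm with summable errors for a variational inequality with an $L$-Lipschitz mapping and step sizes in a fixed interval $[\tilde\tau,\tau_*]\subset(0,1/L)$. In Hilbert spaces of dimension at least four, we find the exact leading term, as $\epsilon\to0$, of the largest possible number of iterates whose residual exceeds $\epsilon$. Under a Minty condition, the factor $(1-\tau_*^2L^2)^{-1}$ in the known estimate is attained. For monotone mappings this factor disappears, and without errors it is replaced by $\exp(-\tilde\tau^2/\tau_*^2)$. We also show that the asymptotically sharp constant in the last-iterate rate of the exact algorithm for monotone mappings is $1/\sqrt e$.

**Keywords.** Extragradient method, Hilbert space, Sharp constant, Summable errors, Variational inequality.

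## 1. Introduction

Zaslavski [12] proved that Korpelevich's extragradient method [8], performed with summable errors, produces only a bounded number of iterates that fail a given accuracy test. We ask how large this number can actually be, and how it depends on the step sizes, on the errors and on monotonicity.

Let $X$ be a real Hilbert space, let $C\subset X$ be nonempty, closed and convex, and let $P_C$ and $N_C$ denote its metric projection and normal cone. Let $f:X\to X$ be $L$-Lipschitz on $X$. Put $A=f+N_C$ and
$$S=\{x\in C:\ \langle f(x),y-x\rangle\ge0\ \text{ for all }y\in C\}=A^{-1}(0).$$
The problem $(C,f)$ is called *monotone* if $f$ is monotone on $C$. Monotone problems satisfy the Minty condition used in [12]:
$$\langle f(y),y-x\rangle\ge0\quad\text{for all }y\in C,\ x\in S.\tag{1.1}$$

Fix $M>0$, $\Delta\ge0$ and $0<\tilde\tau\le\tau_*<1/L$, and set
$$\theta=\tau_*L,\qquad \gamma=(\tilde\tau/\tau_*)^2,\qquad D=(1+\theta)\Delta .$$
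A *run* consists of points $x_k,y_k\in X$, steps $\tau_k\in[\tilde\tau,\tau_*]$ and errors $\Delta_k\ge0$ with $\sum_k\Delta_k\le\Delta$, such that $\|x_0-u_*\|\le M$ for some $u_*\in S$ and, for $k\ge0$,
$$\|y_k-P_C(x_k-\tau_kf(x_k))\|\le\Delta_k,\qquad \|x_{k+1}-P_C(x_k-\tau_kf(y_k))\|\le\Delta_k .$$
An index $k$ is *bad* if $\|x_k-y_k\|>\epsilon$. Let $N(\epsilon)$ be the supremum of the number of bad indices over all problems satisfying (1.1) and all runs. Let $N_{\rm mon}(\epsilon)$ be the same supremum over monotone problems.

For $\Delta=0$, the argument of [12, Theorem 3.1] gives $N(\epsilon)\le M^2(1-\theta^2)^{-1}\epsilon^{-2}$, where $M=2M_0$ in the notation used there. Theorem 4.1 of [12] is a similar estimate with errors. For $\dim X\ge4$ we prove that
$$\lim_{\epsilon\to0}\epsilon^2N(\epsilon)=\frac{(M+D)^2}{1-\theta^2},\qquad \lim_{\epsilon\to0}\epsilon^2N_{\rm mon}(\epsilon)=\Phi_\gamma(M,D).$$
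The second limit is the main result. Here, for $0<\beta\le1$,
$$\Phi_\beta(M,D)=\max_{0<\rho\le M+D}\Big\{2\rho^2\log^+\frac M\rho+2\rho\big(D-(\rho-M)_+\big)+(1-\beta)\rho^2\Big\}.\tag{1.2}$$
This function is continuous. Differentiation in $\rho$ gives
$$\Phi_\beta(M,0)=e^{-\beta}M^2,\qquad \Phi_\beta(M,D)=\frac{(M+D)^2}{1+\beta}\quad\text{if }D\ge\beta M .$$
For $0\le D\le\beta M$ it equals $M^2e^{-2s}(1+\beta-2s)$, where $s\in[0,\beta/2]$ solves $(\beta-2s)e^{-s}=D/M$.

We also prove that, for exact iterates and monotone problems in dimension at least two, the worst value of $\operatorname{dist}(0,A(x_n))^2$ is asymptotic to $M^2/(e\sum_{k<n}\tau_k^2)$.

For a constant step, the order $n^{-1/2}$ of the last residual is known. The lower bound is due to Golowich et al. [5]. Upper bounds were proved by Gorbunov, Loizou and Gidel [6] without constraints and by Cai, Oikonomou and Zheng [3] with constraints. Their constants contain the factor $(1-\theta^2)^{-1/2}$ and do not match the lower bound. For a fixed problem the residual is $o(n^{-1/2})$ (see [10] and its references), but this is not uniform over problems.

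The closest sharp result concerns the exact proximal point method with a constant step. Improving an estimate of Brézis and Lions [2], Gu and Yang [7] showed that the worst squared displacement at step $n$ is $(1-1/n)^{n-1}M^2/n$. It is attained by a planar rotation, and our monotone examples are also built on rotations. Residual bounds for inexact Krasnosel'skii–Mann iterations are given in [1]. We know of no earlier sharp constant for the quantities considered here.

Our proof compares a run with proximal orbits, in the spirit of Nemirovski's interpretation of the method [9]. It also uses a finite-time form of the principle that contraction semigroups are asymptotically isometric [4]. The new tool is the mean-square distance from an orbit to the set of slowly moving curves. A perturbation increases this distance by at most its own size, while along an exact orbit the distance decreases at a rate that we bound sharply.

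## 2. Auxiliary Results

By translation we take $u_*=0$. Unless stated otherwise, $c$ denotes positive constants depending only on $M,\Delta,L,\tilde\tau,\tau_*$.

For $x\in X$ and $\tau\in[\tilde\tau,\tau_*]$ put
$$y=P_C(x-\tau f(x)),\quad p=P_C(x-\tau f(y)),\quad v=\tau^{-1}(x-p)+f(p)-f(y),$$
and let $r=\|x-y\|$, $s=\|p-y\|$. Then $v$ and $s$ are $c$-Lipschitz functions of $x$, and
$$v\in A(p),\qquad s\le\theta r,\qquad \tau\|v\|\le r+2s.\tag{2.1}$$
Part (a) of the next lemma extends the usual extragradient inequality [8, 11] to a moving reference point. Part (b) is the monotonicity of the tangent residual [3], with a remainder term.

**Lemma 2.1.** (a) *Let $z^+\in C$ and $w\in X$ satisfy $\langle f(y)-w,y-z^+\rangle\ge0$, and let $z=z^++\tau w$. Then*
$$\|p-z^+\|^2\le\|x-z\|^2-(1-\theta^2)\|x-y-\tau w\|^2+2\tau\|w\|s .$$
(b) *If the problem is monotone, $x\in C$ and $u\in A(x)$, then*
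$$\tau^2\|v\|^2+(1-\theta^2)s^2\le\tau^2\|u\|^2.$$

*Proof.* The projection inequalities for $y$ and $p$ give
$$\tau\langle f(x),y-p\rangle\le\langle x-y,y-p\rangle,\tag{2.2}$$
$$\|p-z^+\|^2\le\|x-z^+\|^2-\|x-p\|^2+2\tau\langle f(y),z^+-p\rangle .$$
By (2.2) and the hypothesis of (a),
$$\tau\langle f(y),z^+-p\rangle\le\tau\langle w,z^+-y\rangle+\langle x-y,y-p\rangle+\theta rs.$$
With $d=\|x-y-\tau w\|$, expansion of the squares yields
$$\|p-z^+\|^2\le\|x-z\|^2-d^2-s^2+2\theta rs .$$
Now (a) follows from $r\le d+\tau\|w\|$ and $2\theta ds-s^2\le\theta^2d^2$.

In (b) we have $\langle v,x-p\rangle\le\langle f(x),x-p\rangle$ and $\langle f(x),x-y\rangle\le\langle u,x-y\rangle$. Together with (2.2), these imply
$$2\tau\langle v,x-p\rangle\le\tau^2\|u\|^2+r^2+2\langle x-y,y-p\rangle=\tau^2\|u\|^2+\|x-p\|^2-s^2 .$$
Since $\|\tau v-(x-p)\|\le\theta s$, the left side is at least $\tau^2\|v\|^2+\|x-p\|^2-\theta^2s^2$. This proves (b). □

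We shall use the following fact about nonnegative sequences. If $a_{k+1}\le(a_k^2-b_k+e_k)^{1/2}+\delta_k$, then
$$a_n^2+\sum_{k<n}b_k\le\Big(\big(a_0^2+\sum_{k<n}e_k\big)^{1/2}+\sum_{k<n}\delta_k\Big)^2.\tag{2.3}$$
Indeed, $(a_k^2+\sum_{i<k}b_i+\sum_{k\le i<n}e_i)^{1/2}$ increases by at most $\delta_k$ at step $k$.

Given a run, denote by $p_{k+1},v_{k+1},r_k,s_k$ the quantities $p,v,r,s$ for $x=x_k$ and $\tau=\tau_k$. With $\delta_k=(1+\theta)\Delta_k$ we have
$$\|x_{k+1}-p_{k+1}\|\le\delta_k,\qquad \big|\|x_k-y_k\|-r_k\big|\le\Delta_k,\qquad\sum_k\delta_k\le D.\tag{2.4}$$
Under (1.1), Lemma 2.1(a) with $z^+=w=0$ and (2.3) give
$$\|x_n\|^2+(1-\theta^2)\sum_{k<n}r_k^2\le\Big(M+\sum_{k<n}\delta_k\Big)^2.\tag{2.5}$$

Now let the problem be monotone. A *proximal orbit* starting at an index $a$ from $z_a\in X$ is defined by
$$z_{k+1}=z_k-\tau_kw_k,\qquad w_k\in A(z_{k+1}),\qquad k\ge a.$$
Equivalently, $z_{k+1}$ is the fixed point of the strict contraction $P_C(z_k-\tau_kf(\cdot))$. Monotonicity of $A$ gives
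$$\|z_{k+1}\|^2+\tau_k^2\|w_k\|^2\le\|z_k\|^2,\qquad\|w_{k+1}\|\le\|w_k\|.\tag{2.6}$$
It also shows that the distance between two orbits with the same steps is nonincreasing.

**Lemma 2.2.** *Consider a run for a monotone problem and the proximal orbit with the same steps and with $z_a=x_a$. Then $\|w_a\|\le cr_a$ and, for every $n>a$,*
$$\|x_n-z_n\|^2+(1-\theta^2)\sum_{k=a}^{n-1}(r_k-\tau_k\|w_k\|)^2\le\Big(cr_a^{1/4}+\sum_{k=a}^{n-1}\delta_k\Big)^2 .$$

*Proof.* The fixed point equation gives $\|x_a-z_{a+1}\|\le r_a+\theta\|x_a-z_{a+1}\|$, which proves the first assertion.

Let $k\ge1$ and $c_0=(1-\theta^2)\tau_*^{-2}$. Apply Lemma 2.1(b) with $x=p_k$, $u=v_k$ and $\tau=\tau_k$. The Lipschitz dependence of $v$ and $s$ on $x$ then gives
$$(\|v_{k+1}\|^2+c_0s_k^2)^{1/2}\le\|v_k\|+c\delta_{k-1}.$$
By (2.1), the left side is at most $cr_k$. It therefore exceeds $\|v_{k+1}\|$ by at least $s_k^2/(cr_k)$, where $0/0=0$. Summing, and using $\|v_1\|+s_0\le cr_0\le c$, we obtain $\sum_{k\ge0}s_k^2/r_k\le c$.

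By (2.5) and (2.6), the sequences $(r_k)$ and $(\|w_k\|)$ have $\ell^2$ norms at most $c$. Hence
$$\sum_{k\ge a}\|w_k\|s_k\le c\Big(\sum_{k\ge a}\|w_k\|^2r_k\Big)^{1/2}\le c\|w_a\|^{1/2}\le cr_a^{1/2}.$$
It remains to apply Lemma 2.1(a) with $z^+=z_{k+1}$ and $w=w_k$, followed by (2.4) and (2.3). □

## 3. Proximal Orbits and a Weighted Count

In this section the problem is monotone. Given $\epsilon>0$ and a proximal orbit, put $t_k=\epsilon\sum_{i<k}\tau_i$. For $t\in[t_k,t_{k+1})$ define
$$\sigma(t)=t_{k+1}-t,\qquad w(t)=w_k/\epsilon,\qquad z(t)=z_{k+1}+\sigma(t)w(t),$$
$$m(t)=\|w(t)\|^2,\qquad R(t)=\|z(t)\|,\qquad d\nu=2\sigma(t)\,dt .$$
Then $z$ is continuous, $z'=-w$, $m$ is nonincreasing, $0<\sigma\le\tau_*\epsilon$, and $\nu([t_k,t_{k+1}))=\epsilon^2\tau_k^2$. Since $\langle w,z\rangle\ge\sigma m$, we have $R>0$ wherever $m>0$, and
$$d(R^2)\le-m\,d\nu.\tag{3.1}$$
Fix $0<\alpha<\beta_0<1$ and define a measure $\kappa$ by
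$$d\kappa=\mathbf 1_{\{m>\beta_0\}}\frac{m}{2R}\,d\nu .$$
By (3.1), $dR\le-d\kappa$.

Put $W=\epsilon^{-1/2}$ and $\mathcal H=L^2((0,W),du/W;X)$. Let $\phi(t)$ be the distance in $\mathcal H$ from $Z_t=z(t+\cdot)$ to the set
$$\{P\in H^1((0,W);X):\ \|P'\|_{\mathcal H}^2\le\alpha\}.$$
We have $\|Z_t\|_{\mathcal H}\le R(t)$ and $\|Z_t'\|_{\mathcal H}^2\le m(t)$. Taking $P=\sqrt{\alpha/m(t)}\,Z_t$, we see that
$$\phi\le R\big(1-\sqrt{\alpha/m}\big)\quad\text{wherever }m\ge\alpha.\tag{3.2}$$
The next lemma shows that $\phi$ asymptotically satisfies the same decay estimate as $R$.

**Lemma 3.1.** *Let $\Lambda>0$. As $\epsilon\to0$,*
$$\phi(t'')\le\phi(t')-\kappa([t',t''])+o(1),$$
*uniformly over monotone problems, proximal orbits with $\|z_a\|\le\Lambda$ and $\|w_a\|\le\Lambda\epsilon$, and times $t_a\le t'\le t''$.*

*Proof.* Shift time so that $t_a=0$, and let $T$ be the first time at which $m\le\alpha$. By (3.1), $\nu([0,T])\le\Lambda^2/\alpha$, and hence $T=O(1/\epsilon)$. Both $\phi$ and $\kappa$ vanish on $[T,\infty)$, so we may assume that $t''\le T$.

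*Step 1: a dual formula.* Norms in this step are those of $\mathcal H$. Put $Q_0=0$ and, for $h>0$,
$$Q_h(t)=\min_P\{\|Z_t-P\|^2+h^2\|P'\|^2\}.$$
Clearly,
$$0\le Q_h\le\min\{R^2,\ h^2m,\ \phi^2+\alpha h^2\}.\tag{3.3}$$
The minimizer $P_h$ solves $P_h-h^2P_h''=Z_t$ with Neumann boundary conditions. Testing this equation against $P_h$ and $Z_t$ gives
$$Q_h=\langle Z_t-P_h,Z_t\rangle=h^2\langle P_h',Z_t'\rangle.\tag{3.4}$$
The cosine expansion shows that $Q_h$ is $\Lambda^2$-Lipschitz as a function of $h^2$. It also shows that $\|P_h'\|$ decreases continuously from $\|Z_t'\|$ to $0$ as $h$ grows.

If $\phi(t)>0$, then $\|Z_t'\|^2>\alpha$, and we can choose $h$ with $\|P_h'\|^2=\alpha$. For this $h$ we have $\phi^2\le\|Z_t-P_h\|^2=Q_h-\alpha h^2$. Thus (3.3) and (3.4) give
$$\phi^2=Q_h-\alpha h^2,\qquad Q_h\le h^2\sqrt{\alpha m}.\tag{3.5}$$
In all cases, therefore,
$$\phi^2=\max\{Q_h-\alpha h^2:\ 0\le h\le\Lambda/\sqrt\alpha\}.\tag{3.6}$$

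*Step 2: evolution of $Q_h$.* We claim that, for fixed $h>0$ and all $0\le t'\le t''\le T$,
$$Q_h(t'')-Q_h(t')\le-\int_{t'}^{t''}\Big(m-\frac{Q_h}{h^2}\Big)d\nu+O(\sqrt\epsilon).\tag{3.7}$$
Implied constants in this step may depend on $h,\Lambda,\alpha$. For $t<0$ put $z(t)=z(0)$, $w(t)=0$ and $\sigma(t)=0$. Define
$$K(t)=\frac{e^{-|t|/h}}{2h},\qquad q(t)=\frac12\int_{\mathbb R}K(t-u)\|z(t)-z(u)\|^2du,\qquad \bar q(t)=\frac1W\int_t^{t+W}q .$$

The Green function $G$ of the Neumann problem in Step 1 is symmetric and has integral $1$ in each variable. The method of reflections gives $G(u,u')\ge K(u-u')$. By (3.4),
$$Q_h(t)=\frac1{2W}\int_0^W\!\!\int_0^WG(u,u')\|z(t+u)-z(t+u')\|^2du\,du'.$$
Since $z$ is bounded and $\int_0^W\int_0^WK(u-u')\,du\,du'\ge W-h$, it follows that
$$Q_h=\bar q+O(1/W).\tag{3.8}$$

Put
$$\Gamma(t,u)=\langle w(t)-w(u),z(t)-z(u)\rangle,\qquad\Theta(t,u)=\sigma(t)\langle w(t),w(t)-w(u)\rangle .$$
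Then $\Gamma=O(1)$, $\Theta=O(\epsilon)$, and $q'(t)=-\int K(t-u)\Gamma(t,u)\,du$ almost everywhere. Since $\epsilon w(t)\in A(z(t)-\sigma(t)w(t))$, monotonicity gives
$$\Gamma(t,u)\ge\Theta(t,u)+\Theta(u,t)\qquad(t,u\ge0).\tag{3.9}$$
Consequently the negative part of $\Gamma$ satisfies $\int K(t-u)\Gamma_-(t,u)\,du=O(\epsilon+e^{-t/h})$ for $t\ge0$. As $q$ is bounded and $T+W=O(1/\epsilon)$, we obtain
$$\int_0^{T+W}\!\!\int_{\mathbb R}K(t-u)|\Gamma(t,u)|\,du\,dt=O(1).\tag{3.10}$$
In particular, $q$ has variation $O(1)$ on $[0,T+W]$.

Next, $(K*w)(t)=\int K'(t-u)(z(t)-z(u))\,du$ and
$$\langle w(t),z(t)-z(u)\rangle=\Gamma(t,u)+\tfrac12\partial_u\|z(t)-z(u)\|^2 .$$
Away from $0$ we have $K''=K/h^2$ and $|K'|=K/h$. Integration by parts on each side of $u=t$ yields
$$\Big|\langle w(t),(K*w)(t)\rangle-\frac{q(t)}{h^2}\Big|\le\frac1h\int K(t-u)|\Gamma(t,u)|\,du.\tag{3.11}$$

Let $\chi=W^{-1}\int_0^W\mathbf 1_{[t'+u,\,t''+u]}\,du$, so that $\bar q(t'')-\bar q(t')=\int\chi q'\,dt$. The function $\chi$ is supported in $[0,T+W]$, where $0\le\chi(t)\le\min\{1,t/W\}$, and its variation is at most $2$. Pairs with $u<0$ thus contribute $O(1/W)$, and (3.9) gives
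$$\bar q(t'')-\bar q(t')\le-\iint\chi(t)K(t-u)\big(\Theta(t,u)+\Theta(u,t)\big)du\,dt+O(1/W).$$
Interchange $t$ and $u$ in the second term. Since $\iint K(t-u)|\chi(t)-\chi(u)|\,du\,dt\le2h$, the right side equals
$$-\int\chi\,\big(m-\langle w,K*w\rangle\big)\,d\nu+O(\epsilon+1/W).$$

By (3.10) and (3.11), replacing $\langle w,K*w\rangle$ by $q/h^2$ costs $O(\epsilon)$. Replacing $\chi$ by $\mathbf 1_{[t',t'']}$ costs $O(\epsilon W)$. Replacing $q$ by $\bar q$ also costs $O(\epsilon W)$, by the bound on the variation of $q$. Finally, (3.8) and $\nu([0,T])=O(1)$ give (3.7).

*Step 3: passage to the limit.* Suppose that the lemma fails by a fixed positive amount along a sequence $\epsilon\to0$. Parametrize $[t',t'']$ by $\xi\in[0,1]$ proportionally to $\nu$. We may assume that $\nu([t',t''])\to\lambda\in[0,\infty)$.

The functions $m$ and $R$ are bounded and nonincreasing. By (3.3) and (3.7), each $Q_h$ is uniformly within $o(1)$ of its running infimum. Helly's theorem, a diagonal argument and the Lipschitz dependence on $h^2$ give a subsequence along which $m$, $R$ and all the $Q_h$ converge at every $\xi\in[0,1]$. By (3.6), $\phi$ converges as well. We keep the same letters for the limits. They are nonincreasing, satisfy (3.2) and (3.3), and obey
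$$Q_h(\xi)-Q_h(\xi')\le-\lambda\int_{\xi'}^{\xi}(m-Q_h/h^2)\qquad(\xi'\le\xi,\ h>0).\tag{3.12}$$
At every point where $\phi>0$, compactness gives an $h>0$ for which (3.5) holds.

We claim that $\phi'\le-\lambda m/(2R)$ almost everywhere on $\{m>\alpha,\ R>0\}$. This is clear if $\lambda=0$, so let $\lambda>0$. If $\phi$ vanished on a nondegenerate interval $I\subset\{m>\alpha\}$, then (3.3) and (3.12) would give $\lambda\int_I(m-\alpha)\le\alpha h^2$ for all $h>0$, which is impossible. Since $\phi$ and $m$ are monotone, $\phi>0$ almost everywhere on $\{m>\alpha\}$.

Let $\xi\in(0,1)$ be such a point at which $\phi$ is differentiable, and choose $h$ as in (3.5). For $\xi'<\xi$, (3.3) and (3.12) give
$$\phi(\xi)^2-\phi(\xi')^2\le Q_h(\xi)-Q_h(\xi')\le-\lambda(\xi-\xi')\big(m(\xi)-\alpha-\phi(\xi')^2/h^2\big).$$
Letting $\xi'\uparrow\xi$ and using (3.5) and (3.2), we get
$$2\phi\phi'\le-\lambda(m-\sqrt{\alpha m})\le-\lambda m\phi/R,$$
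which proves the claim.

Before passing to the limit, the set $\{R\le\eta\}$ has $\kappa$-measure at most $\eta$, because $dR\le-d\kappa$. On its complement $m/(2R)$ is bounded. Since $\beta_0>\alpha$ and $\eta>0$ is arbitrary, the reverse Fatou lemma gives
$$\limsup\kappa([t',t''])\le\lambda\int_{\{m>\alpha,\,R>0\}}\frac m{2R}\,d\xi\le\phi(0)-\phi(1).$$
This contradicts the choice of the sequence. □

For a run and $0<\beta\le1$, put $d_k=\|x_k-y_k\|/\tau_k$ and
$$\Sigma_\beta(\epsilon)=\sum\big\{\tau_k^2\min\{d_k^2,\epsilon^2\}:\ d_k^2>\beta\epsilon^2\big\}.$$

**Proposition 3.2.** *As $\epsilon\to0$, we have $\Sigma_\beta(\epsilon)\le\Phi_\beta(M,D)+o(1)$, uniformly over monotone problems and runs.*

*Proof.* Fix $0<\alpha<\beta_0<\beta$ and a small $\eta\in(0,1)$. Terms $o(1)$ may depend on these three numbers.

*Step 1: reduction to boundedly many orbits.* By (2.5), $r_k\to0$. Let $a_1$ be the first index with $r_k\le\epsilon/\eta$. Given $a_j$, let $b_j$ be the first index with $\sum_{k=a_j}^{b_j}\delta_k>\eta$, and let $a_{j+1}$ be the first index after $b_j$ with $r_k\le\epsilon/\eta$. The process ends at some $J\le D/\eta+1$ with $b_J=a_{J+1}=\infty$.

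Let $(z^j_k,w^j_k)$ be the proximal orbit starting from $x_{a_j}$ at the index $a_j$. By (2.5) and Lemma 2.2, these orbits satisfy the hypotheses of Lemma 3.1 with $\Lambda=c/\eta$.

We discard three kinds of indices.

1. Indices outside $\bigcup_j[a_j,b_j)$. By (2.5), there are at most $J+c\eta^2\epsilon^{-2}$ of them.
2. Indices with $\Delta_k>\eta\epsilon$. There are at most $\Delta/(\eta\epsilon)$ of them.
3. Indices $k\in[a_j,b_j)$ with $|r_k-\tau_k\|w_k^j\||>\eta^{1/3}\epsilon$. By Lemma 2.2, there are at most $cJ(\eta+o(1))^2\eta^{-2/3}\epsilon^{-2}$ of them.

Together they contribute at most $c\eta^{1/3}+o(1)$ to $\Sigma_\beta(\epsilon)$. Every remaining $k\in[a_j,b_j)$ satisfies $|d_k-\|w_k^j\||\le c\eta^{1/3}\epsilon$. If $\eta$ is small enough, $d_k^2>\beta\epsilon^2$ then implies
$$\|w_k^j\|^2\ge(\beta_0/\beta)d_k^2>\beta_0\epsilon^2.$$

On $[t_{a_j},t_{a_{j+1}})$ let $m,R,\phi,\kappa$ be those of the $j$th orbit, with $\phi$ computed from that entire orbit. We have shown that
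$$\Sigma_\beta(\epsilon)\le\frac\beta{\beta_0}I+c\eta^{1/3}+o(1),\qquad I=\int_{\{m>\beta_0\}}\min\{m,1\}\,d\nu.\tag{3.13}$$

*Step 2: estimate of $I$.* Put $E_0=\sum_{k<a_1}\delta_k$ and $E_j=\|x_{a_{j+1}}-z^j_{a_{j+1}}\|$ for $1\le j<J$. By Lemma 2.2, $\sum_jE_j\le D+o(1)$. After time $t_{a_{j+1}}$, the interpolated orbits $z^j$ and $z^{j+1}$ stay within $E_j$ of each other. Hence $R$ and $\phi$ jump by at most $E_j$ at that time.

Let $E(t)=E_0+\dots+E_{j-1}$ on the $j$th interval, and let $\kappa(t)=\kappa([t_{a_1},t])$. By (2.5) and $dR\le-d\kappa$,
$$R(t)\le\bar R(t):=M+E(t)-\kappa(t).$$
Apply Lemma 3.1 to the at most $J$ pieces after $t$, and use $\phi\ge0$. This gives a number $D'=D+o(1)$, with $D'\ge\sum_jE_j$, such that
$$\phi(t)\ge\kappa(\infty)-\kappa(t)+E(t)-D'\quad\text{for all }t\ge t_{a_1}.$$
Put $U=M+D'$. Since $\kappa(\infty)\le U$, we can define $\rho\ge0$ by $\kappa(\infty)=U-\sqrt\alpha\rho$. Where $m>\beta_0$, the last inequality and (3.2) give
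$$\bar R-\sqrt\alpha\rho\le\phi\le\bar R\big(1-\sqrt{\alpha/m}\big).$$
Thus $\bar R^2\le\rho^2m$ on this set, and there
$$\min\{m,1\}\,d\nu=2R\min\{1,1/m\}\,d\kappa\le2\min\{\bar R,\rho^2/\bar R\}\,d\kappa .$$
If $\rho=0$, then $I=0$. Otherwise, from $M-\kappa(t)\le\bar R(t)\le U-\kappa(t)$ we conclude that
$$I\le2\int_0^{U-\sqrt\alpha\rho}\min\Big\{U-u,\ \rho,\ \frac{\rho^2}{(M-u)_+}\Big\}\,du ,$$
where the third entry is infinite for $u\ge M$.

If $\rho\le U$, use the third entry of the minimum up to $u=(M-\rho)_+$, the second up to $u=U-\rho$, and the first afterwards. The three integrals are the three terms of (1.2), with $\alpha,D'$ in place of $\beta,D$. If $\rho>U$, the first entry gives $I\le(1-\alpha)U^2$, which is the value of that same expression at $\rho=U$. In both cases $I\le\Phi_\alpha(M,D')$.

In (3.13), let $\epsilon\to0$, then $\eta\to0$, and finally $\alpha,\beta_0\to\beta$. □

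## 4. Exact Iterates

The first consequence is the sharp asymptotic constant in the last-iterate rate.

**Theorem 4.1.** *Let $\dim X\ge2$ and $\Delta=0$, and fix $\{\tau_k\}\subset[\tilde\tau,\tau_*]$. Let $\mathcal R_n$ be the supremum of $\operatorname{dist}(0,A(x_n))$ over monotone problems and runs with these steps. Then*
$$\lim_{n\to\infty}\mathcal R_n^2\sum_{k<n}\tau_k^2=\frac{M^2}{e}.$$
*The same holds with $\|x_n-y_n\|/\tau_n$ in place of $\operatorname{dist}(0,A(x_n))$.*

*Proof.* Put $V_n=\sum_{k<n}\tau_k^2$. For $n\ge1$, nonexpansiveness of $P_C$ and (2.1) give
$$\|x_n-y_n\|/\tau_n\le\operatorname{dist}(0,A(x_n))\le\|v_n\|.$$
Let $B>M^2/e$, and choose $\eta\in(0,1)$ with $(1-\eta)^2B>M^2/e$. Suppose that $\|v_n\|>\epsilon:=(B/V_n)^{1/2}$.

By Lemma 2.1(b), $\|v_k\|$ is nonincreasing. The same lemma shows that $2s_k>\eta\tau_k\|v_{k+1}\|$ implies
$$\|v_k\|^2\ge\big(1+(1-\theta^2)\eta^2/4\big)\|v_{k+1}\|^2.$$
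As $\|v_1\|\le c$, this occurs for only $O(\log n)$ indices $1\le k<n$. For the others, (2.1) gives $d_k>(1-\eta)\epsilon$. Therefore
$$\Sigma_1((1-\eta)\epsilon)\ge(1-\eta)^2\epsilon^2(V_n-O(\log n))=(1-\eta)^2B-o(1).$$
For large $n$ this contradicts Proposition 3.2, because $\Phi_1(M,0)=M^2/e$.

For the lower bound, take $C=\mathbb C$, $f(z)=i\omega z$, $\omega=V_n^{-1/2}$ and $|x_0|=M$. If $X$ is larger, compose $f$ with the orthogonal projection onto this plane. For large $n$ we have $\omega\le L$. Both residuals equal $\omega|x_n|$, and
$$|x_n|^2=M^2\prod_{k<n}(1-\tau_k^2\omega^2+\tau_k^4\omega^4)\longrightarrow M^2/e.\qquad\square$$

## 5. Iterates With Summable Errors

We now count the bad indices. The examples below are constructed in $\mathbb R^4$. They extend to larger spaces by composing $f$ with an orthogonal projection.

**Theorem 5.1.** *If $\dim X\ge4$, then*
$$\lim_{\epsilon\to0}\epsilon^2N_{\rm mon}(\epsilon)=\Phi_\gamma(M,D).$$
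*In particular, the limit is $M^2\exp(-\tilde\tau^2/\tau_*^2)$ if $\Delta=0$, and it is $(M+D)^2/(1+\gamma)$ if $D\ge\gamma M$.*

*Proof.* Each bad index contributes at least $\epsilon^2$ to $\Sigma_\gamma(\epsilon/\tilde\tau)$. The upper bound thus follows from Proposition 3.2.

For the lower bound it suffices to count indices with $\|x_k-y_k\|\ge\epsilon$, since $\epsilon$ may be replaced by $\epsilon+\epsilon^2$. Let $\rho$ attain the maximum in (1.2) for $\beta=\gamma$. For small $\epsilon$, put $\omega=\epsilon/(\tilde\tau\rho)$ and $L'=L-\omega$. On $\mathbb C^2$ take
$$C=\mathbb C\times\{0\},\qquad f(z,\zeta)=(i\omega z-L'\zeta,\ L'z).$$
This mapping is linear, skew and $L$-Lipschitz, and $0\in S$. We construct $x_k=(z_k,0)$, with $R_k=|z_k|$ and $R_0=M$, using two kinds of steps.

An exact step gives
$$\|x_k-y_k\|=\tau_k\omega R_k,\qquad R_{k+1}^2=(1-\tau_k^2\omega^2+\tau_k^4\omega^4)R_k^2.$$
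A perturbed step uses $\tau_k=\tau_*$ and $\Delta_k=\Delta/n$, where $n=\lceil1/\epsilon\rceil$. We add $(0,\zeta)$ to the exact $y_k$ and $(\zeta,0)$ to the second projection, with $|\zeta|=\Delta_k$. This adds $(1+\tau_*L')\zeta$ to the exact $z_{k+1}$. Choosing the argument of $\zeta$ suitably, we get
$$R_{k+1}=R_k+(1+\tau_*L')\Delta/n+O(\epsilon^2).$$
Thus $n$ perturbed steps raise the radius by $D+o(1)$ in total.

The run has three stages. In the first, we make exact steps of size $\tilde\tau$ as long as $R_k>\rho$. Their number is
$$(2\rho^2\log^+(M/\rho)+o(1))\epsilon^{-2}.$$

The second stage is omitted if $\Delta=0$. In it we make a perturbed step when $R_k\le\rho$, and an exact step of size $\tilde\tau$ when $R_k>\rho$. It ends when $R_k\le\rho$ and all $n$ perturbed steps have been used. The stage starts at radius $\min\{M,\rho\}+o(1)$ and, since $\rho\le M+D$, ends at radius $\rho+o(1)$. Each exact step occurs at radius $\rho+o(1)$ and lowers the radius by $(1+o(1))\epsilon^2/(2\rho)$. The number of exact steps is therefore
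$$\big(2\rho(D-(\rho-M)_+)+o(1)\big)\epsilon^{-2}.$$

In the third stage, we make exact steps with $\tau_k=\tilde\tau\rho/R_k\in[\tilde\tau,\tau_*]$ as long as $R_k\ge\sqrt\gamma\rho$. Each lowers $R_k^2$ by at most $\epsilon^2$, so there are at least $((1-\gamma)\rho^2-o(1))\epsilon^{-2}$ of them. The run then continues with arbitrary exact steps.

Every exact step in the three stages has $\|x_k-y_k\|\ge\epsilon$. Adding the three counts gives the lower bound $\Phi_\gamma(M,D)$. □

The last theorem shows that this improvement is impossible under (1.1) alone. For $\Delta=0$ it shows that the estimate of [12, Theorem 3.1] is asymptotically attained.

**Theorem 5.2.** *For every $\epsilon>0$,*
$$N(\epsilon)\le\frac{(M+D)^2}{(1-\theta^2)\epsilon^2}+\frac{2\Delta}{\epsilon}.$$
*If $\dim X\ge4$, then $\epsilon^2N(\epsilon)\to(M+D)^2/(1-\theta^2)$ as $\epsilon\to0$.*

*Proof.* By (2.4), a bad index satisfies $r_k^2\ge(\epsilon-\Delta_k)_+^2\ge\epsilon^2-2\epsilon\Delta_k$. Summation and (2.5) give the upper bound.

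Fix $\theta_0\in(0,\theta)$. The quantity $|1-\mu+\mu^2|$ is less than $1$ at $\mu=\theta_0$ and greater than $1$ at $\mu=-\theta_0$. Hence it equals $1$ for some $\mu\in\mathbb C$ with $|\mu|=\theta_0$. Put $b=-\operatorname{Re}\mu$. The identity
$$|1-\mu+\mu^2|^2=1-2|1-\mu|^2\operatorname{Re}\mu-|\mu|^2(1-|\mu|^2)$$
shows that $0<b<1$ and
$$2b|1-\mu|^2=\theta_0^2(1-\theta_0^2).\tag{5.1}$$

Let $0<\eta<\min\{M,(\theta-\theta_0)/4\}$. On the cone $C_0=\{(z,t)\in\mathbb C\times\mathbb R:\ |z|\le\eta t\}$ define
$$\psi(z,t)=b|z|^2/t+\epsilon^3t,\qquad \psi(0,0)=0.$$
For small $\epsilon$ this function is $4\eta$-Lipschitz. Extend it to $\mathbb C\times\mathbb R$ by composition with $P_{C_0}$. On $\mathbb C\times\mathbb R\times\mathbb R$ put
$$C=C_0\times\{0\},\qquad\tau_*f(z,t,\zeta)=(\mu z,\ \psi(z,t)-\theta_0\zeta,\ 0).$$
Then $f$ is $L$-Lipschitz and $f(0)=0$. For $x=(z,t,0)\in C\setminus\{0\}$ we have $\tau_*\langle f(x),x\rangle=\epsilon^3t^2>0$. Thus $S=\{0\}$ and (1.1) holds.

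Take $\tau_k=\tau_*$, and write $x_k=(z_k,t_k,0)$, with $|z_0|=\epsilon/\theta_0$ and $t_0=(M^2-|z_0|^2)^{1/2}$. At step $0$, add $(0,0,\Delta)$ to the exact $y_0$ and $(0,\Delta,0)$ to the second projection. Then $t_1=M+(1+\theta_0)\Delta+o(1)$. All later steps are exact.

For small $\epsilon$ and $k\ge1$, the projections are inactive as long as $t_k\ge\eta$. During that time $|z_k|=\epsilon/\theta_0$ and $\|x_k-y_k\|>\epsilon$. Moreover, by (5.1),
$$t_k^2-t_{k+1}^2=(1-\theta_0^2)\epsilon^2+O(\epsilon^3).$$
Consequently,
$$\liminf_{\epsilon\to0}\epsilon^2N(\epsilon)\ge\frac{(M+(1+\theta_0)\Delta)^2-\eta^2}{1-\theta_0^2}.$$
Letting $\eta\to0$ and then $\theta_0\to\theta$ completes the proof. □

All limits above are taken with $\theta<1$ fixed, and the extremal problems depend on $\epsilon$ or $n$. Pseudo-monotone problems lie between the classes of Theorems 5.1 and 5.2. We have not determined their sharp constant.
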